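# A Sharp Rank Threshold for Efficient Multi-Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-way dictionary learning represents matrix data through a left and a right dictionary. Low-rank coding matrices help in practice, and Ma, Magner, McNeil and Bogdanov suggested that the reason is computational rather than statistical. We prove a sharp form of this suggestion in a planted model with noisy $n\times n$ samples, $p$ atoms per dictionary and sparse codes of rank $k$. The dictionaries may be polynomially overcomplete. The critical rank is $k_*=n\cdot\mathrm{SNR}$. With unlimited computation, the sample complexity is of order $S_*=p/\min\{k,k_*\}$, which has no jump at $k_*$. For $k\le(1-\varepsilon)k_*$, we recover both dictionaries in polynomial time at this optimal sample size. For $k\ge(1+\varepsilon)k_*$, every polynomial estimator of degree up to a small power of $n$ is asymptotically no better than zero, even with nearly $S_*^2$ samples. In an undercomplete regime, a second efficient algorithm shows that the exponent two is optimal.

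## I. Introduction

Spatio-temporal signals and other matrix data are often modeled as $X\approx LZR^T$, where the dictionaries $L,R$ are shared and the sparse code $Z$ varies between samples [2]. Temporal graph signal decomposition [3] further factors the code as $Z=YW$, with a small inner dimension $k$.

Ma et al. [1] proposed learning the dictionaries under this rank constraint. Their method, AODL, improved on methods with unrestricted rank, but their sample complexity bounds barely depend on $k$. They therefore attributed the gain to algorithmic tractability, and left that explanation unproved.

We study the question by fixing the number of active atoms, the signal energy and the noise level, and varying the rank of the generating codes. The outcome is as follows, where $\varepsilon,\delta>0$ are arbitrarily small constants.

| Code rank | Sample complexity | Computation |
|---|---|---|
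| $k\le(1-\varepsilon)k_*$ | order $p/k$ | polynomial time at this sample size |
| $k\ge(1+\varepsilon)k_*$ | order $p/k_*$ | polynomials of degree $n^{\Omega(1)}$ fail up to $n^{-\delta}(p/k_*)^2$ samples |

The rank $k_*$ is where the signal in one sample disappears into the noise spectrum. That fact alone does not determine when a shared dictionary can be learned, because each atom recurs in polynomially many samples. These recurrences do suffice statistically at every rank we consider. We show that, above $k_*$, low-degree methods cannot exploit them until the sample size is nearly squared.

The contributions are:

- **Sample complexity.** We determine the order of the sample size needed for global recovery, with no logarithmic gap (Theorem 1). Lowering the rank never reduces it.
- **A computational barrier.** We prove a low-degree lower bound that holds right down to the critical rank, for both denoising and dictionary estimation (Theorem 2).
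- **An optimal algorithm.** Below the critical rank, we recover all atoms in polynomial time, without initialization and even when the SNR is of order $1/n$ (Theorem 3).
- **The size of the gap.** In an undercomplete regime, we match the quadratic lower bound (Theorem 4).

## II. Related Work

**Two-way dictionary learning.** The closest work is [1], whose generalization bounds concern empirical risk minimization and carry no guarantee of efficient recovery. Its lower bound uses a different loss and noise scale, and our proofs do not use its theorems. For Kronecker-structured dictionaries, minimax lower bounds and local identifiability results appear in [4]–[6]. These works do not give efficient global recovery or computational lower bounds.

**Clustering algorithms.** Arora, Ge and Moitra [7] and Agarwal, Anandkumar and Netrapalli [8] learn incoherent dictionaries by joining samples that share an atom. We borrow this idea, and the use of common neighborhoods of tuples from [7]. We apply it to singular subspaces that may be only weakly correlated with the signal, and gain a factor $k$ in sample size.

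**Spiked models.** The spectral transition for one matrix is due to Baik, Ben Arous and Péché [9]; see [10] for singular vectors. Our lower bound starts from the cumulant inequality of Schramm and Wein [11]. Sohn and Wein [12] obtained sharp low-degree estimation thresholds for a single spiked matrix. Related work treats mixtures of two low-rank matrices [13], a few correlated spiked matrices [14], [15], and clustering with many groups [16]. Our setting has polynomially many matrices of growing rank, coupled through unknown sparse codes.

## III. Preliminaries

**Notation.** Limits are as $n\to\infty$. Constants $c,C>0$ may depend on the fixed parameters $\varepsilon,\delta$ and, in Theorem 2, on $b$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1,\|\cdot\|_{\max}$ for entrywise norms. Matrix error terms are in operator norm. An event is *overwhelmingly likely* if its failure probability is below every power of $1/n$. We ignore the rounding of sample sizes.

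**Low-degree estimation.** Write $\kappa(\cdot)$ for a joint cumulant.

**Lemma 1** ([11, Fact 1.1, Theorem 2.2, Section 2.5]). *Let $V\in\mathbb R^N$ and $x\in\mathbb R$ have finite moments, and observe $V$ plus independent standard Gaussian noise. Every polynomial $f$ of degree at most $D$ in the observation satisfies*
$$\mathbb E(f-x)^2\ge \mathbb Ex^2-\sum_{d=0}^D\frac1{d!}\sum_{w\in[N]^d}\kappa(x,V_{w_1},\dots,V_{w_d})^2 .$$

In [11], $x$ is a function of $V$. The general case follows by replacing $x$ with $\mathbb E[x\mid V]$.

**Concentration.** We use standard scalar and matrix Chernoff and Bernstein bounds [17]. For independent uniform signs and vectors $v_j$ in a Hilbert space, we also use [18]
$$\Pr\Big[\big\|\textstyle\sum_j\pm v_j\big\|>u\big(\sum_j\|v_j\|^2\big)^{1/2}\Big]\le2e^{-u^2/2}.\tag{1}$$

## IV. Problem Formulation and Sample Complexity

### A. Problem formulation

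The dictionaries $L,R\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,1/n)$ entries, and columns $l_i,r_j$. Let $\nu$ be any distribution on the sphere of radius $\sqrt k$ in $\mathbb R^k$ that is invariant under permutations and sign changes of the coordinates.

Put $\theta=s/p$. All rows of $Y_t\in\mathbb R^{p\times k}$ and all columns of $W_t\in\mathbb R^{k\times p}$ are independent. Each is drawn from $\nu$ with probability $\theta$ and is zero otherwise. For $t\in[S]$, we observe
$$X_t=M_t+G_t,\qquad M_t=LZ_tR^T,\qquad Z_t=\frac{\lambda}{s}Y_tW_t,\qquad \lambda=\sqrt{k_*/k},\tag{2}$$
where the $G_t$ have independent $\mathcal N(0,1/n)$ entries.

The entries of $Z_t$ are uncorrelated, with variance $k_*/p^2$. Thus $\mathbb E\|M_t\|_F^2=k_*$ and $\mathbb E\|G_t\|_F^2=n$, so $k_*=n\cdot\mathrm{SNR}$ whatever the rank.

Two choices of $\nu$ give natural comparisons across ranks. The uniform law on $\{\pm1\}^k$ fills a block of about $s\times s$ atom pairs. The uniform law on $\{\pm\sqrt k\,e_a\}$ gives $Y_t$ and $W_t$ about $s$ nonzero coefficients each.

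Throughout, $\varepsilon\in(0,1)$ and $\delta\in(0,1/4)$ are fixed, and
$$k_*\ge1,\qquad 1\le k\le sn^{-\delta},\qquad s\le n^{-\delta}\sqrt{\min\{n,p\}},\qquad p\le n^{1/\delta}.\tag{3}$$
An estimate $\hat L$ has $p$ columns of norm at most one. Its loss is
$$\Delta(\hat L,L)=\frac1p\sum_{i=1}^p\min_{j,\pm}\|l_i\pm\hat l_j\|^2 .$$
An estimator *recovers the dictionaries* if $\mathbb E[\Delta(\hat L,L)+\Delta(\hat R,R)]\to0$.

> **Statistical problem:** How many samples are needed for recovery?
>
> **Algorithmic problem:** For which ranks is that sample size attainable efficiently?

### B. Sample complexity

Define $S_*=p/\min\{k,k_*\}$.

**Theorem 1 (Sample complexity at every rank).** *If $S/S_*\to\infty$, some estimator recovers the dictionaries. Conversely, every estimator satisfies*
$$\mathbb E\,\Delta(\hat L,L)\ge(1-o(1))(1-S/S_*).$$

The proof is in Section VI. Recovered dictionaries also give vanishing test error, through a convex program.

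**Proposition 1 (Recovery implies denoising).** *Suppose $(\hat L,\hat R)$ is computed from $X_2,\dots,X_S$ and recovers the dictionaries. Let $\mu=n^{-1/2}\log n$, let $\hat Z$ minimize*
$$\|X_1-\hat LZ\hat R^T\|_F^2+2\mu\|Z\|_1,$$
*and set $\hat M=\hat L\hat Z\hat R^T$. Then $\mathbb E\|\hat M-M_1\|_F^2=o(k_*)$.*

The proof is in Appendix D.

### C. Computational lower bound

The atoms are defined only up to order and sign, so we use a symmetric target for dictionary estimation. For even $b\ge2$, let
$$\mathcal T_b(L)=\sum_{i=1}^p :\!(\sqrt n\,l_i)^{\otimes b}\!:\,.$$
The colons denote Wick ordering: each power of a Gaussian coordinate is replaced by the monic Hermite polynomial of the same degree.

**Theorem 2 (Low-degree barrier above the critical rank).** *Suppose $k\ge(1+\varepsilon)k_*$ and $S\le n^{-\delta}S_*^2$. Let $f$ be any array of polynomials of degree at most $D=n^{\delta/40}$ in the entries of $X_1,\dots,X_S$. For large $n$:*

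1. *If $f$ is matrix-valued, then $\mathbb E\|f-M_1\|_F^2\ge(1-Ck_*/n)\,\mathbb E\|M_1\|_F^2$.*
2. *If $b$ is fixed and even, $n^{b/2}\ge p$, and $f$ is a tensor of order $b$, then $\mathbb E\|f-\mathcal T_b(L)\|_F^2\ge(1-Cn^{-\delta})\,\mathbb E\|\mathcal T_b(L)\|_F^2$.*

The proof is in Section VII. Here $k_*/n\to0$, so neither error is asymptotically better than that of $f=0$. By Proposition 1, an efficient dictionary learner in this regime would achieve vanishing denoising error where all these polynomials fail completely.

For example, take $p=n^2$, $s=n^{0.4}$ and $k_*=n^{0.2}$. At ranks $0.99k_*$ and $1.01k_*$, the sample complexity is of order $n^{1.8}$. The algorithm below attains it at the first rank. At the second, low-degree estimators still fail with $n^{3.59}$ samples.

## V. Efficient Learning From Overlapping Subspaces

Our algorithm does not need random dictionaries. Call $L$ *admissible* if
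$$\Gamma:=L^TL-I=\Gamma_1+\Gamma_2,\qquad s\|\Gamma_1\|_{\max}+\|\Gamma_2\|\le n^{-\delta/2},$$
for some $\Gamma_1,\Gamma_2$. Gaussian dictionaries are overwhelmingly likely to be admissible, since $\|\Gamma\|_{\max}\le n^{-1/2}\log n$ is overwhelmingly likely.

Set $K=\lceil3/\delta^2\rceil$, $\ell=32K+1$ and $m=S\theta$. Thus $m$ is the expected number of samples that use a given atom.

**Algorithm 1.**

1. For each $t$, compute an orthonormal basis $\hat U_t\in\mathbb R^{n\times k}$ of the leading $k$-dimensional left singular subspace of $X_t$.
2. Join distinct samples $t,u$ if $\|\hat U_t^T\hat U_u\|\ge k/(s\log n)$.
3. For each set $A$ of $\ell$ samples, find its set $\mathcal N(A)$ of common neighbors. If $|\mathcal N(A)|\ge m/2$, record a leading unit eigenvector of $\Sigma_A=\sum_{t\in\mathcal N(A)}\hat U_t\hat U_t^T$.
4. Output a maximal family of recorded vectors whose pairwise inner products have magnitude at most $1/2$.
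5. Repeat with the transposed samples to estimate $R$.

The running time is polynomial for fixed $\delta$.

**Theorem 3 (Optimal efficient recovery below the critical rank).** *Suppose $k\le(1-\varepsilon)k_*$ and $S=\omega p/k$, with $C\le\omega\le n^{\delta/4}$. For every admissible pair $L,R$, with probability $1-o(1)$, Algorithm 1 outputs exactly one vector per atom. Each has squared error at most $C/\omega$, up to sign.*

Surplus samples can be discarded, so recovery is efficient whenever $S/S_*\to\infty$. The proof is in Section VIII.

**Theorem 4 (The exponent two is attained).** *Suppose $p\le n/2$ and $k_*\le k\le(1-\varepsilon)k_*n/p$. Then a polynomial-time algorithm recovers the dictionaries from $n^{\delta}S_*^2$ samples.*

The proof is in Section IX. Where Theorems 2 and 4 both apply, they match up to arbitrarily small powers of $n$.

**Limitations.** Theorem 2 is unconditional for polynomial estimators. Its extension to all efficient algorithms is the usual low-degree heuristic, which we do not prove. We do not claim that the quadratic range is maximal for overcomplete dictionaries. Our results assume Gaussian noise and sparsity below $\sqrt n$. They do not analyze AODL itself, and we report no experiments.

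## VI. Proof of Theorem 1

We first collect properties of the codes that are also used for Theorem 3. Let $I_t$ be the row support of $Y_t$, and let $y_{ti}$ be its $i$th row, written as a column. Put
$$T_i=\{t:i\in I_t\},\qquad B_t=LY_t/\sqrt s,\qquad B_t'=RW_t^T/\sqrt s,\qquad \zeta=n^{-\delta/3}.$$
Then $M_t=\lambda B_tB_t'^T$. Let $\Pi_i$ be the projection onto $l_i^\perp$.

For a set $A$ of $\ell$ samples, call an atom *repeated* if it lies in at least two of the sets $I_a$, $a\in A$. Call $t\notin A$ *exceptional* if $I_t$ meets every $I_a$ and contains at least two elements of $\bigcup_{a\in A}I_a$.

**Lemma 2 (Typical codes).** *Let $L$ be admissible and $S=\omega S_*$, with $1\le\omega\le n^{\delta/4}$. With probability $1-o(1)$, the following hold for all $t\ne u$, $i\ne j$ and $|A|=\ell$.*

*(a) We have $|I_t|\le2s$, $|T_i|=(1+o(1))m$, $|I_t\cap I_u|\le K$ and $|T_i\cap T_j|\le K$. The set $A$ has at most $K\ell$ repeated atoms.*

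*(b) If $t\in T_i$, then $\sum_{u\in T_i\setminus\{t\}}(|I_t\cap I_u|-1)\le\zeta m$.*

*(c) At most $\zeta m$ samples are exceptional for $A$.*

*(d) We have $B_t^TB_t=I+o(1)$, and*
$$B_t^Tl_i=\frac{y_{ti}}{\sqrt s}+O\big(\zeta\sqrt{k/s}\big)\quad(i\in I_t),\qquad B_t^TB_u=\frac1s\sum_{j\in I_t\cap I_u}y_{tj}y_{uj}^T+O(\zeta k/s).$$

The proof is in Appendix A. The same statements hold for the right dictionary. Note that $mk/s\ge\omega$.

For distinct $t,u\in T_i$, the projection $\Pi_i$ cancels the term $j=i$ in (d). Hence
$$\|B_t^T\Pi_iB_u\|\le(|I_t\cap I_u|-1+C\zeta)\,k/s.\tag{4}$$
The norm of a symmetric block matrix is at most its largest row sum of block norms. Applying this to the Gram matrix and using (b) gives
$$\Big\|\sum_{t\in T_i}\Pi_iB_tB_t^T\Pi_i\Big\|\le2+C\zeta mk/s.\tag{5}$$

The next lemma says that only the atoms correlate at this strength with so many samples.

**Lemma 3 (Rigidity).** *Assume the conclusions of Lemma 2, with $\omega\ge64$. Let $v$ be a unit vector and $0\le\eta\le1/2$. If $\|B_t^Tv\|\ge(1-\eta)\sqrt{k/s}$ for at least $m/2$ samples, then for some $j$,*
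$$|\langle v,l_j\rangle|\ge1-\eta-C\sqrt{\omega^{-1}+\zeta}.$$

The proof is in Appendix B.

**Step 1: The lower bound.** Reveal $R$ and all the codes, and set $\Omega=\sum_tZ_tR^TRZ_t^T$. Then $\operatorname{rank}\Omega\le Sk$ and $\mathbb E\operatorname{Tr}\Omega=Sk_*$.

The rows of $L$ are now independent Gaussians under the posterior, with covariance $(I+\Omega)^{-1}/n$. So $l_i$ has posterior covariance $\sigma_i^2I/n$, where $\sigma_i^2=[(I+\Omega)^{-1}]_{ii}$.

Fix $\eta\in(0,1)$. Any ball of squared radius $(1-\eta)\sigma_i^2$ has posterior probability at most $e^{-c\eta^2n}$. Indeed, the centered ball is the most likely, and a chi-square tail bound applies to it. A union bound over the $2p$ vectors $\pm\hat l_j$ gives
$$\mathbb E\Delta(\hat L,L)\ge(1-o(1))\frac{\mathbb E\operatorname{Tr}(I+\Omega)^{-1}}p\ge(1-o(1))\Big(1-\frac{S\min\{k,k_*\}}p\Big).$$
The last step uses $\operatorname{Tr}(I+\Omega)^{-1}\ge p-\min\{\operatorname{rank}\Omega,\operatorname{Tr}\Omega\}$.

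**Step 2: A posterior sample reproduces the signals.** For the upper bound, discard samples so that $S=\omega S_*$, with $\omega\to\infty$ and $\omega\le n^{\delta/4}$. Draw $(\tilde L,\tilde R,\tilde Y,\tilde W)$ from the posterior, and output the normalized columns of $\tilde L,\tilde R$. This draw has the prior law, so Lemmas 2 and 3 apply to it.

Write $X,Z$ for the full collections. Independence of $L,R,Z$ gives
$$I(L,R,Z;X)\le I(L;X\mid R,Z)+I(R;X\mid L,Z)+I(Z;X\mid L,R).$$
The first term equals $\frac n2\mathbb E\log\det(I+\Omega)$, which is at most $\frac{np}2\log(1+Sk_*/p)$ by Jensen's inequality. The second has the same bound.

The two supports of a code have total entropy at most $2s\log(ep/s)$. Given these supports and the dictionaries, $M_t$ lies in a known subspace of expected dimension at most $s^2$. The Gaussian capacity bound and concavity therefore give
$$I(Z;X\mid L,R)\le S\Big[2s\log(ep/s)+\frac{s^2}2\log(1+nk_*/s^2)\Big].$$

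In a Gaussian channel, the derivative of mutual information with respect to the inverse noise variance is half the minimum mean squared error [19]. That error is nonincreasing, so here it is at most $2I(L,R,Z;X)/n$. A posterior sample has twice the minimum error. Since $Sk_*/p\to\infty$ and $nk_*/s^2\ge n^{2\delta}$, we conclude that
$$\mathbb E\sum_t\|M_t-\tilde M_t\|_F^2=o(Sk_*).\tag{6}$$

**Step 3: From signals to atoms.** Admissibility gives $\|L_{I_t}\|^2\le2$, where $L_{I_t}$ consists of the columns in $I_t$. By (6), with probability $1-o(1)$,
$$\sum_i\sum_{t\in T_i}\|(M_t-\tilde M_t)^Tl_i\|^2\le2\sum_t\|M_t-\tilde M_t\|_F^2=o(pm\cdot k_*/s).$$
Hence, for all but $o(p)$ indices $i$, at least $m/2$ samples $t\in T_i$ satisfy $\|(M_t-\tilde M_t)^Tl_i\|^2=o(k_*/s)$.

Lemma 2(d) gives $\|M_t^Tl_i\|^2=(1+o(1))k_*/s$ for $t\in T_i$. Since $\|\tilde B_t'\|=1+o(1)$, these $m/2$ samples satisfy $\|\tilde B_t^Tl_i\|^2\ge(1-o(1))k/s$.

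Apply Lemma 3 to the posterior draw, with $v=l_i/\|l_i\|$. It shows that $l_i$ is within $o(1)$ of some $\pm\tilde l_j$. Thus $\Delta\to0$ in probability, and in expectation because the atom norms have bounded moments. The argument for $R$ is the same. ∎

## VII. Proof of Theorem 2

Put $k_0=(1+\varepsilon)k_*\le k$ and
$$\xi=\max\{k/s,\ k_0\sqrt S/p\}\le2n^{-\delta/2}.$$
For $d\le D+1$ and large $n$, we have $d^{16}\xi\le1/2$.

For a partition $\pi$, let $|\pi|$ be its number of blocks. Let $\mathbf 1_\pi$ indicate that a sequence is constant on each block, and let $\vee$ denote the join. If $\pi$ refines $\pi_1$, then for every $\rho$,
$$|\pi\vee\rho|-|\pi_1\vee\rho|\le|\pi|-|\pi_1|.\tag{7}$$
This holds because merging two blocks reduces the size of the join by at most one.

**Step 1: Reduce to cumulants.** Rescale the signal to
$$V_{t,x,y}=\sqrt n(M_t)_{xy}=\frac{\sqrt n\lambda}s\sum_{i,a,j}L_{xi}(Y_t)_{ia}(W_t)_{aj}R_{yj},$$
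and let $\kappa_d$ be its array of joint cumulants of order $d$. Sum Lemma 1 over all entries of $V$ and use exchangeability of the samples. This gives
$$\frac{\mathbb E\|f-M_1\|_F^2}{k_*}\ge1-\frac1{Snk_*}\sum_{d=1}^{D+1}\frac{\|\kappa_d\|_F^2}{(d-1)!}.\tag{8}$$

**Step 2: Expand the cumulants.** We use the Leonov–Shiryaev formula [20]. It expresses a cumulant of products as a sum, over partitions of the factors that connect all the products, of the product of the cumulants of the blocks.

The four families $L,Y,W,R$ are independent. Each term is therefore indexed by partitions $\alpha,\sigma,\sigma',\alpha'$ of $[d]$, one for each family, whose join has one block.

Gaussianity forces $\alpha,\alpha'$ to be pairings, so $d=2h$. The $L$ factors contribute $n^{-h}\mathbf 1_\alpha(x)\mathbf 1_\alpha(i)$, and the $R$ factors contribute $n^{-h}\mathbf 1_{\alpha'}(y)\mathbf 1_{\alpha'}(j)$.

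A block of $\sigma$ contributes zero unless $(t,i)$ is constant on it and every value of $a$ occurs in it an even number of times. The same holds for $\sigma'$ with $(t,j)$. So all blocks have even size. Define the nonnegative integers
$$e=h-|\sigma|,\qquad g=|\sigma|-|\alpha\vee\sigma|,$$
define $e',g'$ likewise, and put $\tau=\sigma\vee\sigma'$.

We next bound the cumulant of one block. For $z\sim\nu$ and positive integers $u_1,\dots,u_v$ with sum $u$,
$$\mathbb E\,z_1^{2u_1}\cdots z_v^{2u_v}\le k^{u-v}\,\mathbb E\,z_1^2\cdots z_v^2\le k^{u-v}.$$
The last inequality follows from exchangeability and Maclaurin's inequality, since $\|z\|^2=k$.

Consider a block of size $2u$ containing $v$ distinct values of $a$. In the moment-cumulant formula, every product of moments is at most $\theta k^{u-v}$, and the absolute values of the coefficients sum to at most $(2u)^{2u}$. The block's cumulant thus has magnitude at most $\theta(2u)^{2u}k^{u-v}$. When $u=1$, it equals $\theta$.

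The blocks of $\sigma$ of size at least four contain at most $4e$ points in total. Let $\beta$ be the refinement of $\sigma$ by the values of $a$. The $Y$ factors then contribute at most $\theta^{|\sigma|}d^{4e}k^{h-|\beta|}$ in magnitude. Blocks of size two cannot split, so there are at most $d^{4e}$ choices of $\beta$. Define $\beta'$ from $\sigma'$ in the same way.

At most $k^{|\beta\vee\beta'|}$ sequences $a$ produce a given pair $\beta,\beta'$. By (7),
$$(h-|\beta|)+(h-|\beta'|)+|\beta\vee\beta'|\le e+e'+|\tau|.$$
The sum over $i$ gives $p^{|\alpha\vee\sigma|}$, and $\theta^{|\sigma|}p^{|\alpha\vee\sigma|}=s^{h-e}p^{-g}$. The sum over $j$ is analogous. Including the prefactor $(\sqrt n\lambda/s)^d$, we obtain
$$|\kappa_d(t,x,y)|\le n^{-h}\sum_{\alpha,\alpha'}\mathbf 1_\alpha(x)\mathbf 1_{\alpha'}(y)F_{\alpha,\alpha'}(t),\tag{9}$$
where
$$F_{\alpha,\alpha'}=\sum_{\sigma,\sigma'}\lambda^dk^{|\tau|}\Big(\frac{d^8k}s\Big)^{e+e'}p^{-g-g'}\mathbf 1_\tau .$$
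The last sum is over partitions with even blocks for which $\alpha\vee\sigma\vee\sigma'\vee\alpha'$ has one block.

**Step 3: Bound the coupling between samples.** Connectedness and (7) give the key inequality
$$|\tau|\le1+g+g'.\tag{10}$$
So each additional sample in a term costs a factor $1/p$.

As a vector indexed by $t\in[S]^d$, $\mathbf 1_\tau$ has norm $S^{|\tau|/2}$. Since $|\tau|\le h$ and $k\ge k_0$,
$$\lambda^dk^{|\tau|}=k_*^hk^{|\tau|-h}\le(1+\varepsilon)^{-h}k_0^{|\tau|}.$$
By (10), each summand of $F_{\alpha,\alpha'}$ therefore has norm at most
$$(1+\varepsilon)^{-h}k_0\sqrt S\,(d^8\xi)^{e+g+e'+g'}.$$

Fix $\alpha$ and suppose $e+g=u$. Then $\alpha\vee\sigma$ has $h-u$ blocks. Those of size two are common pairs of $\alpha$ and $\sigma$, and the others contain at most $4u$ points. Listing these points with labels for their $\sigma$-blocks determines $\sigma$. Hence there are at most $d^{8u}$ such partitions.

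Summing the two resulting geometric series gives
$$\|F_{\alpha,\alpha'}\|\le\Phi_d:=4(1+\varepsilon)^{-d/2}k_0\sqrt S.\tag{11}$$

**Step 4: Sum over the Gaussian pairings.** On $[n]^d$, we have $\langle\mathbf 1_{\alpha_1},\mathbf 1_{\alpha_2}\rangle=n^{|\alpha_1\vee\alpha_2|}$. Wick's formula for the $h$th moment of a chi-square variable with $n$ degrees of freedom gives
$$\Psi_d:=\sum_{\alpha_1,\alpha_2}n^{|\alpha_1\vee\alpha_2|}=(d-1)!!\;n(n+2)\cdots(n+d-2)\le2(d-1)!!\,n^h,$$
because $d^2=o(n)$. Squaring (9), summing, and using (11) and Cauchy–Schwarz yields
$$\|\kappa_d\|_F^2\le n^{-d}\Psi_d^2\Phi_d^2\le4((d-1)!!)^2\Phi_d^2 .$$
Since $((d-1)!!)^2\le d\,(d-1)!$, the sum in (8) is at most
$$64Sk_0^2\sum_{d\ge1}d(1+\varepsilon)^{-d}\le CSk_*^2.$$
This proves part 1.

**Step 5: The dictionary tensor.** Apply Lemma 1 to each entry of $\mathcal T_b(L)$. This tensor has mean zero, and $\mathbb E\|\mathcal T_b(L)\|_F^2\ge pn^b$.

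Expand a cumulant of one such entry with $d$ entries of $V$. Wick ordering removes all pairings among the $b$ Gaussian factors of the target. These factors must therefore pair with $L$ factors at a set $A\subseteq[d]$ of $b$ positions, and $d=2h$ is again even. The $L$ covariances still contribute $n^{-h}$.

Fix this pairing of $d+b$ points. Define a pairing $\alpha$ of $[d]$ by keeping the pairs outside $A$ and pairing up $A$ arbitrarily. Let $\rho$ be obtained from $\alpha\vee\sigma$ by merging all blocks that meet $A$.

The sum over left atom indices, including that of the target, is now $p^{|\rho|}$. Connectedness now means $|\rho\vee\sigma'\vee\alpha'|=1$. Thus the weights in (9) and inequality (10) hold with $g$ replaced by $\tilde g=|\sigma|-|\rho|\ge g$. Since $\xi\le1$, the bound (11) is unchanged.

As in Step 4, the sum of the squared cumulants over all indices is at most $n^{-d}\Psi_{d+b}\Psi_d\Phi_d^2$. The total subtracted in Lemma 1 is therefore at most
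$$\sum_{d\le D\text{ even}}\frac{n^{-d}\Psi_{d+b}\Psi_d\Phi_d^2}{d!}\le4n^{b/2}\sum_{d\le D\text{ even}}(d+b)^{b/2}\Phi_d^2\le CSk_*^2n^{b/2}.$$
Dividing by $pn^b$ gives at most $Cn^{-\delta}p/n^{b/2}\le Cn^{-\delta}$. ∎

## VIII. Proof of Theorem 3

We need the spectral transition of [9], [10] for growing rank. Appendix C gives a proof by the standard resolvent method.

**Lemma 4 (Supercritical subspaces).** *Let $M\in\mathbb R^{n\times n}$ have rank $k\le\sqrt n$, with nonzero singular values in $[\gamma,2\gamma]$ for some $\gamma\ge1+\varepsilon/3$. Let $G$ have independent $\mathcal N(0,1/n)$ entries. Let $U,\hat U$ be orthonormal bases of the leading $k$-dimensional left singular subspaces of $M$ and $M+G$. Then $\sigma_{\min}(U^T\hat U)\ge c$ is overwhelmingly likely.*

Condition on codes that satisfy Lemma 2 on both sides. Here $mk/s=\omega$ and $\zeta\omega\le1$.

**Step 1: The graph detects shared atoms.** The nonzero singular values of $M_t$ are $(1+o(1))\lambda$, and $\lambda\ge1+\varepsilon/2$. By Lemma 4,
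$$\hat U_t=B_tC_t+\Xi_t,$$
where the singular values of $C_t$ lie in $[c,2]$ and the columns of $\Xi_t$ are orthogonal to those of $B_t$.

The algorithm does not depend on the choice of the bases $\hat U_t$, so choose them uniformly at random. The matrices $\Xi_t$ are then independent, and the law of each is invariant under rotations that fix the columns of $B_t$.

It follows that, for $t\ne u$, every entry of $\Xi_t^TB_u$, $\Xi_t^T\Xi_u$ and $\Xi_t^Tl_i$ is $O(n^{-1/2}\log n)$, with overwhelming probability. Since $s\le n^{1/2-\delta}$,
$$\hat U_t^T\hat U_u=C_t^TB_t^TB_uC_u+O(\zeta k/s),\qquad \hat U_t^Tl_i=C_t^TB_t^Tl_i+O\big(\zeta\sqrt{k/s}\big).\tag{12}$$

By Lemma 2(d), the norm $\|\hat U_t^T\hat U_u\|$ is always at most $Ck/s$. It is $O(\zeta k/s)$ when $I_t\cap I_u$ is empty, and at least $ck/s$ when $|I_t\cap I_u|=1$. So disjoint supports give no edge, and supports sharing exactly one atom give an edge.

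**Step 2: Common neighborhoods isolate atoms.** If $t\in\mathcal N(A)$ is not exceptional, then $I_t$ contains exactly one element of $\bigcup_{a\in A}I_a$, and that element lies in every $I_a$.

If $\bigcap_{a\in A}I_a$ is empty, then $|\mathcal N(A)|\le\zeta m$ and nothing is recorded.

Otherwise, the intersection is a single atom $i$, because $\ell>K$. Every nonexceptional member of $\mathcal N(A)$ then lies in $T_i$. Conversely, every nonexceptional $t\in T_i\setminus A$ shares exactly one atom with each $a\in A$, so it lies in $\mathcal N(A)$.

Thus $\mathcal N(A)$ and $T_i$ differ in at most $\zeta m+\ell$ samples. Every atom arises in this way, by taking $A\subseteq T_i$.

**Step 3: The leading eigenvector is accurate.** For $t\in T_i$, (12) gives $\|\hat U_t^Tl_i\|^2\ge ck/s$. Hence $\|\Sigma_A\|\ge c\omega$.

By (12), inequality (4) also holds for $\hat U_t^T\Pi_i\hat U_u$, up to a constant factor. As in (5), the samples in $T_i$ contribute at most $1+C\zeta\omega$ to $\|\Pi_i\Sigma_A\Pi_i\|$.

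At most $\zeta m$ other samples occur in $\Sigma_A$. Their Gram matrix has identity diagonal blocks and off-diagonal blocks of norm at most $Ck/s$. They too contribute at most $1+C\zeta\omega$. Therefore $\|\Pi_i\Sigma_A\Pi_i\|\le C$.

A leading unit eigenvector $v$ satisfies $\Sigma_A\succeq\|\Sigma_A\|vv^T$, so
$$\|\Pi_iv\|^2\le\|\Pi_i\Sigma_A\Pi_i\|/\|\Sigma_A\|\le C/\omega .$$
The atoms have norms $1+O(n^{-\delta/2})$ and pairwise inner products $O(n^{-\delta/2})$. For large enough $\omega$, step 4 of the algorithm therefore keeps exactly one vector per atom. The same proof applies to $R$. ∎

## IX. Proof of Theorem 4

We learn the spans of the dictionaries and project onto them, which raises the critical rank.

Condition on $L,R$. With probability $1-o(1)$, both have singular values in $[c,2]$, because $p\le n/2$, and both have Gram matrices within $n^{-1/2}\log n$ of the identity entrywise. We have
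$$\mathbb E[X_tX_t^T\mid L,R]=I+\frac{k_*\|R\|_F^2}{p^2}LL^T .$$
The gap below the $p$th eigenvalue of this matrix is at least $ck_*/p$.

Since $\lambda\le1$, the event $\|X_t\|\le4$ is overwhelmingly likely. Truncation and the matrix Bernstein inequality show that the average of $X_tX_t^T$ over half of the samples has error $O(\sqrt{\log n/S})$, with probability $1-o(1)$.

Let $Q_L\in\mathbb R^{n\times p}$ contain the leading $p$ eigenvectors of this average, and define $Q_R$ similarly. The Davis–Kahan theorem gives
$$\|(I-Q_LQ_L^T)L\|^2\le C\frac{p^2\log n}{k_*^2S}=Cn^{-\delta}\log n.\tag{13}$$

Transform each remaining sample to $\sqrt{n/p}\,Q_L^TX_tQ_R$. These matrices follow model (2) in dimension $p$, with dictionaries $Q_L^TL$, $Q_R^TR$ and critical rank $k_*n/p$. Conditions (3) hold with $p$ in place of $n$. The new dictionaries are admissible by (13), since
$$(Q_L^TL)^T(Q_L^TL)-I=(L^TL-I)-L^T(I-Q_LQ_L^T)L .$$
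Apply Theorem 3 with $\omega=\log p$, and multiply its outputs by $Q_L$ and $Q_R$. By (13), this recovers $L$ and $R$. ∎

## X. Conclusion

In this model, the rank of the codes has separate statistical and computational effects. The statistical sample complexity $p/\min\{k,k_*\}$ never improves when the rank is lowered. Yet a rank just below $k_*=n\cdot\mathrm{SNR}$ permits efficient learning at that sample size, while a rank just above it forces low-degree estimators to use nearly its square. This gives a precise form to the explanation proposed in [1]. It remains open whether AODL itself succeeds throughout the tractable range.

## Appendix

### A. Proof of Lemma 2

Put $q=s^2/p$. Conditions (3) imply
$$q\le n^{-2\delta},\qquad m\ge n^\delta,\qquad m\theta\le\omega q\le n^{-\delta},\qquad S\le n^{2/\delta}.$$

**Part (a).** The bounds on $|I_t|$ and $|T_i|$ are Chernoff bounds. A binomial variable with mean $x$ is at least $u$ with probability at most $x^u$. The variables $|I_t\cap I_u|$, $|T_i\cap T_j|$ and the number of repeated atoms are binomial, with means at most $q$, $m\theta$ and $\ell^2q$. The respective failure probabilities total at most
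$$S^2q^K+p^2(m\theta)^K+S^\ell(\ell^2q)^{K\ell}=o(1).$$

**Part (b).** Condition on $I_t$ and $T_i$, with sizes as in (a). The sum is binomial with mean at most $4mq=o(\zeta m)$. It exceeds $\zeta m\ge n^{2\delta/3}$ with probability at most $2^{-\zeta m}$, and a union bound applies.

**Part (c).** Condition on supports $(I_a)_{a\in A}$ of size at most $2s$, with at most $K\ell$ repeated atoms. Let $J$ be their union.

An exceptional support either contains at least $\ell$ elements of $J$, or contains a repeated atom together with another element of $J$. The probability of this is at most
$$(2\ell q)^\ell+(K\ell\theta)(2\ell q)=O(\theta q),$$
since $q^{\ell-1}\le n^{-1/\delta}\le\theta$. The number of exceptional samples is therefore binomial with mean $O(mq)$. The tail bound from (b) survives a union bound over the at most $S^\ell$ sets $A$.

**Part (d).** Each estimate below is overwhelmingly likely. The matrix $Y_t^TY_t$ is a sum of independent positive semidefinite matrices of norm at most $k\le sn^{-\delta}$, and its mean is $sI$. The matrix Chernoff bound gives $Y_t^TY_t=s(I+o(1))$. Also $\|\Gamma_{I_t,I_t}\|\le2n^{-\delta/2}$. Together these prove the first claim.

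For the second claim, write
$$\sqrt s\,B_t^Tl_i-y_{ti}=\sum_{j\in I_t}\Gamma_{ji}y_{tj}.$$
We have $\|\Gamma_{I_t,i}\|\le2n^{-\delta/2}$, and the rows have independent uniform signs. Apply (1) with $u=\log n$.

For the third claim, we first bound $\|\Gamma_{I_t,I_u}\|_F$. The part $\Gamma_1$ contributes at most $2n^{-\delta/2}$. Given $I_t$, the quantity
$$\sum_{j\in I_u}\|(\Gamma_2)_{I_t,j}\|^2$$
is a sum of independent terms bounded by $\|\Gamma_2\|^2$. Its mean is at most $\theta|I_t|\,\|\Gamma_2\|^2\le\|\Gamma_2\|^2$. A Chernoff bound gives $\|\Gamma_{I_t,I_u}\|_F\le Cn^{-\delta/2}\log n$.

Now apply (1) to the row signs of $Y_u$, and then to those of $Y_t$. This yields
$$\|Y_t^T\Gamma Y_u\|_F\le k\log^2n\,\|\Gamma_{I_t,I_u}\|_F\le\zeta k .$$
Since $sB_t^TB_u=Y_t^TY_u+Y_t^T\Gamma Y_u$, the claim follows. ∎

### B. Proof of Lemma 3

Let $T$ be the set of samples in the hypothesis. Put $N=|T|\ge m/2$ and $d_j=|T\cap T_j|$. Write $(x)_a$ for the falling factorial.

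Choose unit vectors $c_t$ with $\langle B_tc_t,v\rangle\ge\frac12\sqrt{k/s}$. By Lemma 2(d),
$$\frac{N^2k}{4s}\le\Big\|\sum_{t\in T}B_tc_t\Big\|^2\le2N+\frac ks\Big(\sum_j(d_j)_2+C\zeta N^2\Big).$$
Here we used $\sum_j(d_j)_2=\sum_{t\ne u\in T}|I_t\cap I_u|$. Since $Nk/s\ge\omega/2\ge32$, this inequality and Lemma 2(a) give
$$N^2/8\le\sum_j(d_j)_2\le K(N)_2 .$$

Every integer $x\ge0$ satisfies $(x)_2\le2\cdot\mathbf 1[x\ge2]+(x)_3$. Apply this to $x=|A\cap T_j|$, sum over $j$, and average over all $\ell$-subsets $A\subseteq T$. The bound on repeated atoms gives
$$\frac{(\ell)_2}8\le2K\ell+\frac{(\ell)_3}{(N)_3}\sum_j(d_j)_3\le2K\ell+\frac{K\ell^3\max_jd_j}{N-2}.$$
The left side equals $4K\ell$. Hence $d_j\ge cm$ for some $j$.

By (5), some $t\in T\cap T_j$ satisfies
$$\|B_t^T\Pi_jv\|^2\le\frac{2+C\zeta mk/s}{cm}\le C(\omega^{-1}+\zeta)\frac ks .$$
Finally,
$$B_t^Tv=\frac{\langle v,l_j\rangle}{\|l_j\|^2}B_t^Tl_j+B_t^T\Pi_jv,\qquad \frac{\|B_t^Tl_j\|}{\|l_j\|^2}\le(1+C\zeta)\sqrt{k/s}.$$
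Comparing with the assumed lower bound on $\|B_t^Tv\|$ proves the lemma. ∎

### C. Proof of Lemma 4

Write $M=U\Lambda V^T$ and $X=M+G$. Every unit vector $u$ in the span of $\hat U$ satisfies
$$2\gamma\|U^Tu\|\ge\|M^Tu\|\ge\sigma_k(X)-\|G\|.\tag{14}$$
For any fixed $\eta>0$, the event $\|G\|\le2+\eta$ is overwhelmingly likely. If $\gamma\ge10$, then $\sigma_k(X)\ge\gamma-3$, and (14) finishes the proof.

Suppose $\gamma<10$. The Stieltjes transform of the semicircle law, $\phi(z)=(z-\sqrt{z^2-4})/2$, tends to one as $z\downarrow2$. Fix $z>2$ such that $\phi:=\phi(z)$ satisfies $(1+\varepsilon/3)\phi>1$. Define
$$H=\begin{pmatrix}0&G\\G^T&0\end{pmatrix},\qquad Q=(z-H)^{-1},\qquad F_\pm=\frac1{\sqrt2}\begin{pmatrix}U\\\pm V\end{pmatrix}.$$
By the Marchenko–Pastur law and Gaussian concentration, it is overwhelmingly likely that $\|Q\|\le C$ and that both diagonal blocks of $Q$ have normalized trace $\phi+o(1)$.

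The law of $G$ is invariant under left and right rotations. We may therefore take $U,V$ to be independent uniformly random frames, independent of $G$. Concentration on the sphere bounds the probability of a deviation $\eta$ in each fixed quadratic or bilinear form by $2e^{-cn\eta^2}$. A union bound over nets of size $e^{O(k)}$, with $k\le\sqrt n$, gives
$$F_+^TQF_+=\phi I+o(1),\qquad F_+^TQF_-=o(1),$$
with overwhelming probability.

The symmetric dilation of $X$ is $H_X=H+F_+\Lambda F_+^T-F_-\Lambda F_-^T$. Hence
$$(QF_+)^T(H_X-z)(QF_+)=-\phi I+\phi^2\Lambda+o(1)\succ0 .$$
So $H_X$ has at least $k$ eigenvalues above $z$, which means $\sigma_k(X)>z$. Inequality (14) now gives $\|U^Tu\|\ge(z-2)/40$. ∎

### D. Proof of Proposition 1

Replace each atom of $L$ and $R$ by its nearest signed estimated atom, obtaining $\bar L,\bar R$. Put $\bar M=\bar LZ_1\bar R^T$. Then $\bar M=\hat L\bar Z\hat R^T$ for some $\bar Z$ with $\|\bar Z\|_1\le\|Z_1\|_1$.

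The code $Z_1$ is independent of the true and estimated dictionaries, and its entries are uncorrelated. Thus
$$\mathbb E\|\bar M-M_1\|_F^2=\frac{k_*}{p^2}\,\mathbb E\sum_{i,j}\|\bar l_i\bar r_j^T-l_ir_j^T\|_F^2\le2k_*\,\mathbb E\Big[\Delta(\hat L,L)+\frac{\|L\|_F^2}p\Delta(\hat R,R)\Big]=o(k_*).$$

The event $\|\hat L^TG_1\hat R\|_{\max}\le\mu$ is overwhelmingly likely. On this event, comparing the objective at $\hat Z$ and $\bar Z$ gives the standard Lasso inequality
$$\|\hat M-M_1\|_F^2\le\|\bar M-M_1\|_F^2+4\mu\|Z_1\|_1 .$$
The expected number of nonzero entries of $Z_1$ is at most $s^2$, so Cauchy–Schwarz gives $\mathbb E\|Z_1\|_1\le s\sqrt{k_*}$. By (3), $\mu s\sqrt{k_*}=o(k_*)$.

Off this event, comparison with $Z=0$ gives $\|\hat M\|_F\le2\|X_1\|_F$. Its contribution to the expected error is therefore also $o(k_*)$. ∎
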